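# The smoothed first-order complexity of semidefinite programs with many constraints

Claude

*Autonomous unpublished manuscript*

Technical report, January 2027

**Abstract**

Smoothing techniques solve a normalized semidefinite program to accuracy $\varepsilon$ in about $1/\varepsilon$ iterations, and no first-order method is faster in the worst case. We determine what becomes of this rate when arbitrary data of Euclidean norm at most one are perturbed by Gaussian noise of size $\sigma$. We consider programs in standard form whose number of constraints is a fixed proper fraction of the number of variables, and which have an $\varepsilon/5$-accurate primal-dual solution of bounded norm. With high probability, a primal-dual method solves the perturbed program in
$$\min\{\varepsilon^{-1},\ \sigma^{-3/2}\varepsilon^{-1/2}\}$$
iterations, up to factors logarithmic in $\varepsilon$ and $\sigma$. This count does not depend on the dimension, and nothing is assumed about rank, nondegeneracy or strict complementarity. For small $\sigma$ and $\varepsilon$ and in large dimension, we prove a matching lower bound for all randomized algorithms that access the constraints through matrix-vector products. Linear programs behave differently: they still need order $1/\varepsilon$ products when $\sigma$ is as large as $c/\sqrt{\ln(1/\varepsilon)}$.

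## 1 Introduction

A semidefinite program (SDP) with an unknown matrix of order $n$ has $N=n(n+1)/2$ variables. We are interested in programs whose number $m$ of constraints is comparable to $N$. Their dense description has size about $n^4$. Interior-point methods solve them to high accuracy in about $n^{2\omega}$ operations, where $\omega$ is the exponent of matrix multiplication [HJSTZ22].

First-order methods trade accuracy for cheaper iterations. Baes and Bürgisser [BB09] applied Nesterov's smoothing technique [Nes05] to SDPs with many constraints. They obtained a method with $\mathcal O(1/\varepsilon)$ iterations, each of cost $\mathcal O(mn^2+n^3)$. For data normalized in Euclidean norms, the order $1/\varepsilon$ cannot be improved without a dependence on the dimension [Nem92, OX21]. (Matrix games over simplices, which are normalized differently, admit the order $\varepsilon^{-2/3}$ [KOS26].) However, the experiments of [BB09] show that dense random instances tolerate much longer steps than the theory allows, as if they were already smooth.

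This suggests a question in the spirit of smoothed analysis [ST04]. Does noise in the data smooth an arbitrary SDP, and if so, by how much?

Several related results are known. Under strict complementarity, SDPs satisfy error bounds [DU20], and first-order methods converge linearly, either locally [KJY26, Jia26] or globally [DY26]. The constants in these results depend on the instance. Smoothed analyses exist for condition numbers of linear programs [DST11], for gradient methods on matrix games [AS24], for low-rank approaches to SDP [BBJN18, PJB18], and for exact SDP feasibility [TL26]. Their bounds depend on the dimension, so they leave open the regime of very large instances and moderate accuracy.

In this paper, we answer the question in that regime: *noise of size $\sigma$ is worth a smoothness parameter $\sigma^3$.* We work with equality constraints and Euclidean norms, rather than with the inequality format of [BB09]. An adversary chooses data of norm at most one, every coordinate is perturbed by an independent $\mathcal N(0,\sigma^2/N)$ variable, and the perturbed program has to be solved. Accuracy is measured by the residual of the optimality conditions. Let $\delta=\min\{m,N-m\}/N$. We prove three results.

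1. Except with probability $\mathcal O(Ne^{-c\delta N})$, if the perturbed program has an $\varepsilon/5$-solution of norm at most $R$, then an $\varepsilon$-solution of norm at most $4R$ is found in
$$\min\Big\{\frac R\varepsilon,\ \frac{R^2}{\delta^{7/4}\sigma^{3/2}\sqrt\varepsilon}\Big\}$$
iterations, up to logarithmic factors (Theorem 5.1).
2. For $R=1$, $m\approx N/4$, small $\sigma$ and $\varepsilon$, and large $n$, the same task requires $c\min\{\varepsilon^{-1},\sigma^{-3/2}\varepsilon^{-1/2}\}$ products with the constraint operator and its adjoint (Theorem 6.1). The exponents of both $\varepsilon$ and $\sigma$ are thus optimal. We make no such claim for $R$ and $\delta$.
3. For linear programs with $R=1$, $m=N/2$, small $\varepsilon$ and large $N$, the task requires $c/\varepsilon$ products whenever $\sigma\le c/\sqrt{\ln(1/\varepsilon)}$ (Theorem 6.2). In this model, perturbed SDPs are therefore easier than perturbed linear programs.

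The difference comes from a dimension count, familiar from the rank bounds of Pataki [Pat98] and of Alizadeh, Haeberly and Overton [AHO97]. Two complementary faces of the orthant span the whole space. Two complementary faces of the semidefinite cone, of ranks $r$ and $n-r$, miss $r(n-r)$ dimensions. Hence either the primal or the dual face is overdetermined by a wide margin. We show that this forces quadratic growth on that side. The other side can remain degenerate, which is why the rate is $\varepsilon^{-1/2}$ and no better. The main difficulty is that the faces depend on the noise.

The paper is organized as follows. Section 2 recalls the smoothing and the primal-dual method that we use. Section 3 defines the perturbed model. Section 4 establishes the growth property, and Section 5 derives the complexity bound. Section 6 contains the lower bounds, which rely on two lemmas proved in the appendices.

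## 2 Smoothing techniques

Unmarked norms are Euclidean norms for vectors, Frobenius norms for symmetric matrices, and the induced operator norms for linear maps. The orthogonal projector onto a subspace $W$ is $P_W$. The letter $c$ denotes positive absolute constants, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

Let $\mathcal K$ be the semidefinite cone or the nonnegative orthant in a space of dimension $N$, and let $A$ map this space linearly to $\mathbb R^m$. We consider the pair
$$\min\{\langle C,X\rangle: AX=b,\ X\in\mathcal K\},\qquad \max\{\langle b,y\rangle: A^*y+S=C,\ S\in\mathcal K\}.\tag{2.1}$$
A triple $(X,y,S)$ is *complementary* if $X,S\in\mathcal K$ and $\langle X,S\rangle=0$. Its *norm* is the norm of $z:=(X,y)$, and its *residual* is
$$\operatorname{res}:=(C-A^*y-S,\ AX-b).$$
An *$\varepsilon$-solution* is a complementary triple with $\|\operatorname{res}\|\le\varepsilon$. Its duality gap $\langle C,X\rangle-\langle b,y\rangle=\langle\operatorname{res},z\rangle$ is at most $\varepsilon\|z\|$ in absolute value. Any two complementary triples satisfy
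$$\langle\operatorname{res}-\operatorname{res}',z-z'\rangle=\langle X,S'\rangle+\langle X',S\rangle\ge0.\tag{2.2}$$

### 2.1 Smooth approximation

Let $0<\mu\le1$. As in the double smoothing of [DGN12], we add $\frac\mu2\|X\|^2-\frac\mu2\|y\|^2$ to the Lagrangian of (2.1). The resulting function has a unique saddle point. It corresponds to the unique complementary triple $(X_\mu,y_\mu,S_\mu)$ whose residual equals $-\mu z_\mu$. We call this triple the *regularized solution*.

**Lemma 2.1** *If (2.1) has a $\mu R$-solution of norm at most $R$, then $\|z_\mu\|\le3R$.*

**Proof**
Let $z$ and $\operatorname{res}$ belong to that solution. By (2.2), we have $\langle\mu z_\mu+\operatorname{res},z_\mu-z\rangle\le0$. Thus $\mu\|z_\mu-z\|\le\|\mu z+\operatorname{res}\|\le2\mu R$. ■

### 2.2 A primal-dual method

We write $Z_+$ for the projection of $Z$ onto $\mathcal K$, and $Z_-:=Z_+-Z$.

> **Algorithm 2.1** Primal-dual hybrid gradient scheme [CP11]
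>
> 1: Choose step sizes $h_X,h_y>0$. Set $X_0:=0$ and $y_0:=0$.
>
> 2: **for** $k\ge0$ **do**
>
> 3: Compute $Z:=X_k-h_X(C-A^*y_k)$.
>
> 4: Set $X_{k+1}:=Z_+/(1+\mu h_X)$ and $S_{k+1}:=Z_-/h_X$.
>
> 5: Set $y_{k+1}:=\big(y_k+h_y(b-A(2X_{k+1}-X_k))\big)/(1+\mu h_y)$.
>
> 6: **end for**

Following He and Yuan [HY12], we view this scheme as a proximal point method. Define
$$\mathcal D:=\begin{pmatrix}h_XI&0\\0&h_yI\end{pmatrix},\qquad \mathcal G:=\begin{pmatrix}I/h_X&A^*\\A&I/h_y\end{pmatrix}.$$
If $h_Xh_y\|A\|^2\le1/4$, then
$$\tfrac12\mathcal D^{-1}\preceq\mathcal G\preceq\tfrac32\mathcal D^{-1},\qquad\text{and hence}\qquad\mathcal G\mathcal D\mathcal G\preceq\tfrac32\mathcal G.\tag{2.3}$$
Put $\|z\|_{\mathcal G}^2:=\langle\mathcal Gz,z\rangle$, $d_k:=z_k-z_{k+1}$ and $V_k:=\|z_k-z_\mu\|_{\mathcal G}^2$.

**Lemma 2.2** *The triple $(X_{k+1},y_{k+1},S_{k+1})$ is complementary, with residual $\mathcal Gd_k-\mu z_{k+1}$. Moreover,*
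$$V_k-V_{k+1}=\|d_k\|_{\mathcal G}^2+2\mu\|z_{k+1}-z_\mu\|^2+2\langle X_{k+1},S_\mu\rangle+2\langle X_\mu,S_{k+1}\rangle.\tag{2.4}$$

**Proof**
The first claim is a rearrangement of lines 3 to 5. For the second, expand
$$V_k=V_{k+1}+\|d_k\|_{\mathcal G}^2+2\langle\mathcal Gd_k,z_{k+1}-z_\mu\rangle$$
and apply (2.2). ■

## 3 Semidefinite programming

Unless stated otherwise, $\mathcal K$ is from now on the cone of positive semidefinite matrices in the space $\mathcal S_n$ of real symmetric matrices. We write $T(r):=r(r+1)/2$, so that $N=T(n)$.

### 3.1 The perturbed model

**Assumption 1:** We have $1\le m<N$. We set $\delta:=\min\{m,N-m\}/N$.

**Assumption 2:** The data are $A=\bar A+E$, $b=\bar b+e_b$ and $C=\bar C+e_C$. The *mean instance* $(\bar A,\bar b,\bar C)$ is arbitrary, subject to $\|\bar A\|,\|\bar b\|,\|\bar C\|\le1$. In orthonormal bases, the coordinates of $E,e_b,e_C$ are independent $\mathcal N(0,\sigma^2/N)$ variables, where $0<\sigma\le1$.

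With this scaling, the noise has size $\sigma$ in the norms that bound the data. Indeed, by standard Gaussian estimates [Ver18], the event
$$\Omega:=\{\|E\|\le3\sigma,\ \|(e_C,e_b)\|\le2\sigma\}$$
has probability at least $1-2e^{-N/6}$. On $\Omega$, we have $\|A\|\le4$ and $\|C\|\le3$.

For a radius $R\ge1$, we define
$$\ell:=\ln\frac{2R}{\sigma\delta},\qquad K:=\frac{R^3\ell^{3/2}}{\sigma^3\delta^{7/2}}.\tag{3.1}$$

### 3.2 Space of symmetric matrices: spectral functions and faces

We denote the spectral norm by $\|\cdot\|_{\rm op}$ and the nuclear norm by $\|\cdot\|_*$. A Lipschitz function $f:\mathbb R\to\mathbb R$ acts on $\mathcal S_n$ through the eigenvalues, and the resulting map is Lipschitz. Let $Z$ have eigenpairs $(\lambda_i,q_i)$, and suppose that $f$ is smooth near each $\lambda_i$. The derivative of the map at $Z$ is then diagonal in the orthogonal basis $(q_iq_j^T+q_jq_i^T)_{i\le j}$. Its eigenvalues are the divided differences of $f$ at $(\lambda_i,\lambda_j)$ [Bha97].

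If $f$ and $g$ are nondecreasing and $Z'$ has eigenpairs $(\lambda_j',q_j')$, then
$$\langle f(Z)-f(Z'),g(Z)-g(Z')\rangle=\sum_{i,j}(q_i^Tq_j')^2\big(f(\lambda_i)-f(\lambda_j')\big)\big(g(\lambda_i)-g(\lambda_j')\big)\ge0.\tag{3.2}$$

Fix $\gamma>0$. For $Y\succeq0$, let $\Pi_Y$ be the spectral projector of $Y$ for the eigenvalues that are at least $\gamma/\sqrt n$, and let
$$\mathcal T_Y:=\{H\in\mathcal S_n:\Pi_YH=0\}.$$
This subspace has dimension $T(n-\operatorname{rank}\Pi_Y)$. The next lemma says that a semidefinite matrix nearly orthogonal to $Y$ is close to $\mathcal T_Y$, up to a term of low rank.

**Lemma 3.1** *Let $X,Y\succeq0$ and $0<\eta<1$. There is a matrix $\Lambda\in\mathcal T_Y^\perp$ of rank at most $2\eta n$ such that*
$$\|P_{\mathcal T_Y^\perp}X-\Lambda\|^2\le\frac{2\|X\|\,\langle X,Y\rangle}{\gamma\sqrt\eta}.$$

**Proof**
Write $\Pi=\Pi_Y$, so that $P_{\mathcal T_Y^\perp}H=H-(I-\Pi)H(I-\Pi)$. Split $X=X'+X''$, where $X'$ carries the $\lfloor\eta n\rfloor$ largest eigenvalues. Then $\|X''\|_{\rm op}\le\|X\|/\sqrt{\eta n}$. The matrix $\Lambda:=P_{\mathcal T_Y^\perp}X'$ has rank at most $2\eta n$, and
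$$\|P_{\mathcal T_Y^\perp}X''\|^2\le2\operatorname{Tr}(\Pi X''^2)\le2\|X''\|_{\rm op}\operatorname{Tr}(\Pi X)\le\frac{2\|X\|}{\sqrt{\eta n}}\cdot\frac{\sqrt n}\gamma\langle X,Y\rangle.\qquad■$$

## 4 The regularized solution of the perturbed model

In this section, $\mu\in(0,1]$ and $R\ge1$ are fixed, and $\gamma:=\sigma\delta/400$.

### 4.1 A change of variables

For $\zeta=(Z,y)$, put $\zeta_+:=(Z_+,y)$ and $\zeta_-:=(Z_-,0)$. Define
$$M(X,y):=(\mu X-A^*y,\ AX+\mu y),\qquad\Psi_A(\zeta):=M\zeta_+-\zeta_-.$$
The function $\Psi_A$ is Robinson's normal map [Rob92]. The point $\zeta_\mu:=(X_\mu-S_\mu,y_\mu)$ is the unique solution of $\Psi_A(\zeta)=(-C,b)$, so $\Psi_A$ is a Lipschitz bijection. Its inverse is also Lipschitz, because
$$\mu\|\zeta_+-\zeta_+'\|^2\le\langle\Psi_A(\zeta)-\Psi_A(\zeta'),\zeta_+-\zeta_+'\rangle\quad\text{and}\quad\zeta_-=M\zeta_+-\Psi_A(\zeta).$$
Let $\varphi_1$ and $\varphi_2$ be the Gaussian densities of $A$ and of $(-C,b)$. By the change of variables formula, the pair $(A,\zeta_\mu)$ has density
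$$\varphi_1(A)\,\varphi_2(\Psi_A(\zeta))\,J(A,\zeta),\qquad J(A,\zeta):=\det(M\Theta+I-\Theta).\tag{4.1}$$
Here $\Theta$ is the derivative of $\zeta\mapsto\zeta_+$. It exists almost everywhere and satisfies $0\preceq\Theta\preceq I$.

No absolute value is needed in (4.1). Indeed, if $D'$ and $D''$ are diagonal in a common orthonormal basis, multilinearity gives
$$\det(MD'+D'')=\sum_{\mathcal I}\det(M_{\mathcal I\mathcal I})\prod_{i\in\mathcal I}D'_{ii}\prod_{i\notin\mathcal I}D''_{ii}.\tag{4.2}$$
All principal minors of $M$ are positive, since its symmetric part is $\mu I$. Hence $J>0$.

### 4.2 One of the two faces is overdetermined

We first bound the number of small eigenvalues, in the manner of Wegner's estimate for random operators [Weg81].

**Lemma 4.1** *The probability that $\Omega$ holds and $X_\mu-S_\mu$ has at least $\sqrt\delta\,n/4$ eigenvalues in $(-\gamma/\sqrt n,\gamma/\sqrt n)$ is at most $e^{-\delta N/100}$.*

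**Proof**
Condition on $A$, with $\|A\|\le4$. Let $f$ be the projection of $\mathbb R$ onto $[-\gamma/\sqrt n,\gamma/\sqrt n]$, and put $F(\zeta):=(f(Z),0)$. Consider the map
$$\tilde\Psi(\zeta):=M\big(\zeta_++F(\zeta)\big)+\big(F(\zeta)-\zeta_-\big).$$
As $\|F\|\le\gamma$ and $\|M+I\|\le6$, we have $\|\tilde\Psi-\Psi_A\|\le6\gamma$ everywhere.

This map is injective. Suppose that two points have the same image, and let $\Delta_1,\Delta_2$ be the differences of the two brackets at these points. Then $M\Delta_1+\Delta_2=0$, so $\mu\|\Delta_1\|^2+\langle\Delta_1,\Delta_2\rangle=0$. By (3.2), we get $\Delta_1=0$, and then $\Delta_2=0$. The sum of the two brackets is $\zeta+2F(\zeta)$, which determines $\zeta$.

Let $\mathcal B$ be the set of $\zeta$ such that $Z$ has at least $p:=\lceil\sqrt\delta\,n/4\rceil$ eigenvalues in the interval and $\|\Psi_A(\zeta)-(-\bar C,\bar b)\|\le2\sigma$. Almost everywhere on $\mathcal B$, the derivative $D$ of $F$ is positive semidefinite, is diagonal in the same basis as $\Theta$, and has at least $T(p)\ge\delta N/16$ eigenvalues equal to one. Since $\theta+t\ge\theta(1+t)$ for $\theta\in[0,1]$ and $t\ge0$, formula (4.2) gives
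$$\det\tilde\Psi'=\det\big(M(\Theta+D)+I-\Theta+D\big)\ge\det(I+D)\,J\ge2^{\delta N/16}J.$$
On $\mathcal B$, we also have
$$\varphi_2(\tilde\Psi)\ge\varphi_2(\Psi_A)\exp\Big(-\frac N{2\sigma^2}(24\sigma\gamma+36\gamma^2)\Big)\ge\varphi_2(\Psi_A)\,e^{-13N\gamma/\sigma}.$$
The area formula for the injective Lipschitz map $\tilde\Psi$ now yields
$$1\ge\int_{\mathcal B}\varphi_2(\tilde\Psi)\det\tilde\Psi'\,d\zeta\ge2^{\delta N/16}e^{-13\delta N/400}\,\Pr(\zeta_\mu\in\mathcal B\mid A).$$
It remains to note that $\ln(2)/16-13/400>1/100$. ■

**Lemma 4.2** *Assume that $\delta N\ge400$ and that $X_\mu-S_\mu$ has fewer than $\sqrt\delta\,n/4$ eigenvalues in $(-\gamma/\sqrt n,\gamma/\sqrt n)$. Then*
$$\dim\mathcal T_{S_\mu}\le m-\delta N/4\qquad\text{or}\qquad\dim\mathcal T_{X_\mu}\le N-m-\delta N/4.\tag{4.3}$$

**Proof**
The two dimensions are $T(a)$ and $T(a')$, where $a,a'\le n$ and $a+a'<n+\sqrt\delta\,n/4$. Note that $T(a)/N\le((a+1)/(n+1))^2$. If both inequalities fail, then
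$$1+\frac{\sqrt\delta}4+\frac1n>\frac{a+a'+2}{n+1}>\sqrt{\frac{3\delta}4}+\sqrt{1-\frac{5\delta}4}.$$
For $\delta\le1/2$, concavity gives $\sqrt{1-5\delta/4}\ge1-0.78\,\delta\ge1-0.56\sqrt\delta$. The right-hand side is thus at least $1+0.3\sqrt\delta$. This is a contradiction, because $\delta n^2\ge400$ implies $1/n\le\sqrt\delta/20$. ■

### 4.3 Singular values given the solution

Given $\zeta_\mu$, the operator $A$ is no longer Gaussian, because of the factor $J$ in (4.1). This factor is a polynomial of high degree, but it has low degree in any small block of rows or columns. We therefore expose one block at a time. The reduction to blocks is borrowed from Rudelson and Vershynin [RV09].

We use Gaussian hypercontractivity: a polynomial $Q$ of degree $k$ satisfies $\|Q\|_{L^4}\le3^{k/2}\|Q\|_{L^2}$ under any Gaussian measure [Jan97]. By Hölder's inequality, it follows that
$$\|Q\|_{L^2}\le3^k\|Q\|_{L^1}.\tag{4.4}$$

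**Lemma 4.3** *Let $H$ be a random linear map between Euclidean spaces of dimension at most $N$, with density proportional to $\varphi J$. Assume that $\varphi$ is a Gaussian density with arbitrary mean and with covariance at least $s^2I$. Assume that $J$ is a positive polynomial, and that $t\mapsto J(H_0+tH_1)$ has degree at most $2\operatorname{rank}H_1$ for all $H_0,H_1$.*

*Let $V$ and $W$ be subspaces of the domain and of the codomain, with $\dim W\ge\dim V+d$ for an integer $d\ge3$. Suppose that $\theta:=e^{-10}s\sqrt d\le1$. Then, with probability at least $1-Ne^{-2d}$, either $\|H\|>4$ or*
$$\|P_WHx\|\ge\frac\theta2\sqrt{\frac d{N\ln(9/\theta)}}\ \|x\|\qquad\text{for all }x\in V.$$

**Proof**
Let $j:=\max\{1,\lfloor d/\ln(9/\theta)\rfloor\}$, so that $9^j\le e^d$. Split $V$ into at most $\lceil N/j\rceil$ orthogonal subspaces $V_i$ of dimension at most $j$.

Fix $i$ and condition on the restriction of $H$ to $V_i^\perp$. This restriction determines a $d$-dimensional subspace $W_i\subset W$ orthogonal to $H(V\cap V_i^\perp)$. Let $\mathcal B_i$ be the event that $\|H\|\le4$ and $\|P_{W_i}Hx\|\le\theta$ for some unit vector $x\in V_i$.

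The conditional law of $H|_{V_i}$ is a Gaussian measure $\nu$ reweighted by $J$. The covariance of $\nu$ is at least $s^2I$, because its inverse is a principal block of the inverse covariance of $\varphi$. As a function of $H|_{V_i}$, the polynomial $J$ has degree at most $2j$ on every line, hence total degree at most $2j$.

The unit sphere of $V_i$ has a $\theta/4$-net with at most $e^d$ points: it has two points if $j=1$, and otherwise $(9/\theta)^j\le e^d$ points suffice. For each net point $x$, the density of $P_{W_i}Hx$ under $\nu$ is at most $(2\pi s^2)^{-d/2}$. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. Therefore,
$$\nu(\mathcal B_i)\le e^d\Big(\frac{2\sqrt e\,\theta}{s\sqrt d}\Big)^d\le e^{-7d}.$$
By the Cauchy–Schwarz inequality and (4.4), we get $\Pr(\mathcal B_i)\le9^je^{-7d/2}\le e^{-2d}$.

Suppose that $\|H\|\le4$ and that no $\mathcal B_i$ occurs. A unit vector $x\in V$ has a component $x_i\in V_i$ of norm at least $\sqrt{j/(2N)}$. Then
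$$\|P_WHx\|\ge\|P_{W_i}Hx\|=\|P_{W_i}Hx_i\|\ge\theta\sqrt{j/(2N)},$$
and $j\ge d/(2\ln(9/\theta))$. ■

### 4.4 Quadratic growth on one side

**Theorem 4.1** *Under Assumptions 1 and 2, the following holds with probability $1-\mathcal O(Ne^{-c\delta N})$. The event $\Omega$ occurs and, if $\|z_\mu\|\le3R$, at least one of the next two statements is true.*

**(P)** *For all $X\succeq0$,*
$$\|X-X_\mu\|^2\lesssim\frac KR\Big(\|A(X-X_\mu)\|^2+\|X\|\,\langle X,S_\mu\rangle\Big).$$

**(D)** *For all $y\in\mathbb R^m$ and $S\succeq0$,*
$$\|y-y_\mu\|^2\lesssim\frac KR\Big(\|A^*(y-y_\mu)+S-S_\mu\|^2+\|S\|\,\langle X_\mu,S\rangle\Big).$$

**Proof**
We may assume $\delta N\ge400$, since the probability bound is otherwise void. By Lemmas 4.1 and 4.2, it suffices to condition on a value of $\zeta_\mu$ that satisfies (4.3) and $\|z_\mu\|\le3R$. We then bound the conditional probability that $\|A\|\le4$ and both statements fail.

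*The conditional law.* The linear map $A\mapsto(-A^*y_\mu,AX_\mu)$ has norm at most $\|z_\mu\|$ when $A$ carries the Frobenius norm. The first two factors of (4.1) thus form a multiple of a Gaussian density in $A$, with inverse covariance at most $(N/\sigma^2)(1+9R^2)I$. A change of rank $j$ in $A$ is a change of rank $2j$ in $M$. Hence Lemma 4.3 applies to both $A$ and $A^*$, with
$$s:=\frac\sigma{4R\sqrt N},\qquad d:=\lfloor\delta N/4\rfloor-1\ge\frac{\delta N}5.$$
Denote the resulting lower bound by $2\kappa\|x\|$. We have $\sigma\delta/(R\sqrt\ell)\lesssim\kappa\le1$.

*A net of low-rank matrices.* Let $\mathcal T$ be a subspace for which (4.3) holds. Let $\mathcal L$ be the set of matrices in $\mathcal T^\perp$ of rank at most $2\eta n$. The $n\times n$ matrices of unit norm and rank at most $k$ have an $\epsilon$-net with $(9/\epsilon)^{(2n+1)k}$ points [CPl11, Lemma 3.1]. Thus the unit elements of $\mathcal L$ contain a $\kappa/5$-net of themselves with at most $(90/\kappa)^{8\eta N}$ points. We take $\eta:=c\delta/\ell$, with $c$ so small that this number is at most $e^d$. Let $\mathcal N$ be this net together with $0$.

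*First case: $\mathcal T=\mathcal T_{S_\mu}$.* For each $\Lambda_0\in\mathcal N$, apply Lemma 4.3 to $A$ with $V=\mathcal T+\mathbb R\Lambda_0$ and $W=\mathbb R^m$. Except with probability $2Ne^{-d}$, approximation by the net gives
$$\|A(H+\Lambda)\|\ge\kappa\|H+\Lambda\|\qquad\text{for all }H\in\mathcal T,\ \Lambda\in\mathcal L,$$
provided that $\|A\|\le4$. Since $X_\mu\in\mathcal T$, Lemma 3.1 allows us to write $X-X_\mu=H+\Lambda+\xi$, where $\|\xi\|^2\le2\|X\|\langle X,S_\mu\rangle/(\gamma\sqrt\eta)$. Hence
$$\kappa\|X-X_\mu\|\le\|A(X-X_\mu)\|+5\|\xi\|.$$

*Second case: $\mathcal T=\mathcal T_{X_\mu}$.* For each $\Lambda_0\in\mathcal N$, apply Lemma 4.3 to $A^*$ with $V=\mathbb R^m$ and $W=(\mathcal T+\mathbb R\Lambda_0)^\perp$. With the same exceptional probability and the same proviso,
$$\|P_{\mathcal T^\perp}A^*x+\Lambda\|\ge\kappa\|x\|\qquad\text{for all }x\in\mathbb R^m,\ \Lambda\in\mathcal L.$$
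Indeed, this is trivial if $\|\Lambda\|\ge5\|x\|$, and it follows from the net otherwise. Since $S_\mu\in\mathcal T$, Lemma 3.1 gives $P_{\mathcal T^\perp}(S-S_\mu)=\Lambda+\xi$, where $\|\xi\|^2\le2\|S\|\langle X_\mu,S\rangle/(\gamma\sqrt\eta)$. Hence
$$\kappa\|y-y_\mu\|\le\|A^*(y-y_\mu)+S-S_\mu\|+\|\xi\|.$$

In both cases, we square and use $(\kappa^2\gamma\sqrt\eta)^{-1}\lesssim K/R$. ■

## 5 Smoothing and solving the perturbed model

Theorem 4.1 says that one of the two variables behaves as if it were strongly regularized. We give a short step to that variable and a long step to the other. As we do not know which variable it is, we try both. Let
$$\mu:=\frac\varepsilon{5R},\qquad h:=\max\{1,(\mu K)^{-1/2}\}.$$
We run two copies of Algorithm 2.1 side by side, with
$$(h_X,h_y)=\Big(\frac1{64h},\,h\Big)\qquad\text{and}\qquad(h_X,h_y)=\Big(h,\,\frac1{64h}\Big).$$
We stop as soon as one of them produces an $\varepsilon$-solution of norm at most $4R$.

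**Theorem 5.1** *Let Assumptions 1 and 2 hold, and fix $0<\varepsilon\le1$ and $R\ge1$. With probability $1-\mathcal O(Ne^{-c\delta N})$, the following is true. If the perturbed program has an $\varepsilon/5$-solution of norm at most $R$, then the procedure stops after*
$$\mathcal O\left(\min\left\{\frac R\varepsilon,\ \frac{R^2\,\ell^{3/4}}{\delta^{7/4}\,\sigma^{3/2}\sqrt\varepsilon}\right\}\ln\frac{2R}\varepsilon\right)$$
*iterations. Each iteration requires a constant number of products with $A$ and $A^*$ and of eigendecompositions of order $n$.*

The hypothesis holds in particular if there is an exact primal-dual solution of norm at most $R$.

**Proof**
By Lemma 2.1, we have $\|z_\mu\|\le3R$. We work on the event of Theorem 4.1, where (2.3) holds because $\|A\|\le4$. If (P) is true, we consider the first copy and write $(p,q)=(y,X)$. Otherwise (D) is true, and we consider the second copy and write $(p,q)=(X,y)$. In either case, $p$ is the variable with step size $h$.

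Fix $k$. Let $\Delta p$ and $\Delta q$ be the components of $z_{k+1}-z_\mu$, and let $\Gamma:=V_k-V_{k+1}$. Define
$$\rho:=(\mathcal Gd_k)_p-\mu\,\Delta p.$$
By Lemma 2.2, this vector equals $A(X_{k+1}-X_\mu)$ in case (P), and $-A^*(y_{k+1}-y_\mu)-(S_{k+1}-S_\mu)$ in case (D). By (2.3),
$$\|\rho\|^2\lesssim\|d_k\|_{\mathcal G}^2/h+\mu^2\|\Delta p\|^2.\tag{5.1}$$

*The relevant iterates are bounded.* By (2.3) and (2.4), both $V_{k+1}$ and $\|d_k\|_{\mathcal G}^2$ are at most $V_0\lesssim hR^2$. Thus $\|\Delta q\|\lesssim R$ and $\|\Delta p\|\lesssim hR$. Since $\mu h\le1$, inequality (5.1) gives $\|\rho\|\lesssim R$. In case (P), we conclude that $\|X_{k+1}\|\lesssim R$. In case (D), we use $S_\mu=C-A^*y_\mu+\mu X_\mu$ to conclude that
$$\|S_{k+1}\|\le\|S_\mu\|+4\|\Delta q\|+\|\rho\|\lesssim R.$$

*The potential contracts.* By (2.4) and (5.1), we have $\|\rho\|^2\lesssim\Gamma$. The two inner products in (2.4) are at most $\Gamma$ as well. Theorem 4.1 therefore gives $\|\Delta q\|^2\lesssim K\Gamma$. Moreover, (2.4) gives $\|\Delta p\|^2+\|\Delta q\|^2\le\Gamma/\mu$. Using (2.3), we obtain
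$$V_{k+1}\lesssim\frac{\|\Delta p\|^2}h+h\|\Delta q\|^2\lesssim\Big(\frac1{\mu h}+h\min\Big\{K,\frac1\mu\Big\}\Big)\Gamma=2Q\,\Gamma,$$
where $Q:=\min\{1/\mu,\sqrt{K/\mu}\}\ge1$. Hence $V_k\lesssim hR^2e^{-ck/Q}$.

*Termination.* By (2.3), both $\|\mathcal Gd_k\|^2$ and $\|z_{k+1}-z_\mu\|^2$ are $\mathcal O(hV_k)$, and $h^2\le1/\mu$. After $\mathcal O(Q\ln(2R/\varepsilon))$ iterations, we thus have $\|\mathcal Gd_k\|\le\varepsilon/5$ and $\|z_{k+1}\|\le4R$. By Lemma 2.2, the residual is then at most $\varepsilon/5+4\mu R=\varepsilon$. It remains to insert (3.1) into $Q$. ■

If we count $\mathcal O(n^3)$ operations for an eigendecomposition, an iteration costs $\mathcal O(mn^2+n^3)$ operations, as in [BB09]. For fixed $R$ and $\delta$, and up to logarithms, the exponent of $1/\varepsilon$ drops from $1$ to $1/2$ at $\varepsilon=\sigma^3$.

## 6 Lower bounds

We consider randomized algorithms that know $b$ and $C$, have unlimited computing power, and access $A$ through *queries* $(X,y)\mapsto(AX,A^*y)$.

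**Theorem 6.1** *There is a constant $c_0>0$ with the following property. Let $0<\varepsilon,\sigma\le c_0$. For every sufficiently large even $n$, there exist $m\in[N/5,N/3]$ and a distribution on mean instances such that:*

*(i) with probability at least $0.9$, the perturbed SDP has an $\varepsilon/5$-solution of norm at most $1$;*

*(ii) every algorithm that makes at most $c_0\min\{\varepsilon^{-1},\sigma^{-3/2}\varepsilon^{-1/2}\}$ queries returns an $\varepsilon$-solution of norm at most $4$ with probability at most $0.1$.*

We hide in the SDP a linear system $Bu=v$ of fixed dimension, and we show that the noise relaxes this system by only about $\varepsilon+\sqrt{\sigma^3\varepsilon}$. Query lower bounds for linear systems are known [Nem92, BHSW20, DEM26]. The following version is proved in Appendix A for completeness.

**Lemma 6.1** *For every integer $k\ge1$, there exist a dimension $q$, a vector $v\in\mathbb R^q$ with $\|v\|\le1/15$, and a random $q\times q$ matrix $B$ with $\|B\|\le1$, such that the following holds. With probability at least $0.99$, we have $Bu^*=v$ for some $u^*$ with $\|u^*\|\le1/4$. The output $u$ of any algorithm that makes fewer than $k$ queries to $B$ satisfies $\|Bu-v\|\ge1/(315k)$ with probability at least $0.98$.*

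### 6.1 Semidefinite programs

**Proof of Theorem 6.1**
Take $q,v,B$ from Lemma 6.1, for a value of $k$ to be chosen. We keep $\varepsilon,\sigma,q$ fixed and let $n=2r+2q$ tend to infinity. We condition on a matrix $B$ for which $u^*$ exists. All estimates below hold with probability tending to one, uniformly in $B$.

*The instance.* Partition matrices into blocks of orders $r,r,2q$. We identify $\mathcal S_{2r}$ with the matrices supported on the first two blocks. Let $LX:=X_{11}\in\mathcal S_r$. If $(x',x'')\in\mathbb R^q\times\mathbb R^q$ is the diagonal of $X_{33}$, let $u(X):=(x'-x'')/\sqrt2$. Put
$$\bar X:=\frac{\operatorname{diag}(I,0,0)}{\sqrt n},\qquad\bar C:=\frac{\operatorname{diag}(0,I,0)}{\sqrt n},\qquad\lambda:=\frac{2\sigma}{\sigma_1},$$
where $\sigma_1$ is the absolute constant of Lemma B.1. We may assume $\lambda\le1/2$. The mean constraints are
$$LX=\lambda L\bar X,\qquad Bu(X)=v.$$
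Thus $m=T(r)+q$, the ratio $m/N$ tends to $1/4$, and Assumption 2 holds. We mark the two groups of constraints by the subscripts $1$ and $2$.

*An almost exact solution.* Let $Y\succeq0$ be the diagonal matrix, supported on the third block, with diagonal $\sqrt2(u^*_+,u^*_-)$. Then $u(Y)=u^*$ and $\|Y\|^2\le1/8$.

We apply Lemma B.1. For $\tilde E$ we take the restriction of $E_1$ to $\mathcal S_{2r}$, for $e$ the component of $e_C$ in $\mathcal S_{2r}$, and we set $e':=(e_{b,1}-E_1Y)/\lambda$. These three Gaussian variables are independent, and the coordinates of $e'$ have variance at most $\sigma_1^2/N$. The lemma provides a complementary triple $(\tilde X,\tilde y,S^0)$. Set
$$X^0:=\lambda\tilde X+Y,\qquad y^0:=(\tilde y,0).$$
The triple $(X^0,y^0,S^0)$ is complementary and has norm at most $1$. We check that its residual is $o(1)$.

- The first group of constraints holds exactly.
- The residual of the second group is $E_2X^0-e_{b,2}$. It is $o(1)$, because $E_2$ has $q$ rows and is independent of $X^0$.
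- The dual residual is the component of $e_C-E_1^*\tilde y$ in $\mathcal S_{2r}^\perp$. This subspace has dimension $o(N)$, and the noise on it is independent of $\tilde y$ by Lemma B.1(a). So this component is $o(1)$ too.

This proves (i).

*Approximate solutions are close to a face.* Let $(X,y,S)$ be any $\varepsilon$-solution of norm at most $4$. By (2.2), we have $\langle X,S^0\rangle\le6\varepsilon$. Let $\Pi$ be the projector onto the range of $S^0$. Lemma B.1(b) gives
$$\operatorname{Tr}(\Pi X)\le12\,\varepsilon\sqrt n.$$
Next, we have $\|LX\|\le\|b_1\|+\varepsilon+\|E_1X\|\lesssim\sigma+\varepsilon$, and $\langle\bar C,X\rangle\le6\varepsilon+4\|S^0-\bar C\|\lesssim\sigma+\varepsilon$. These two bounds control the traces of $X_{11}$ and $X_{22}$, while the trace of $X_{33}$ stays bounded. Hence
$$\operatorname{Tr}X\lesssim(\sigma+\varepsilon)\sqrt n.$$
Let $\mathcal T:=\{H\in\mathcal S_{2r}:S^0H=0\}$, and let $\Pi'$ be the projector onto the last $2q$ coordinates. Then $P_{\mathcal T}X=(I-\Pi-\Pi')X(I-\Pi-\Pi')$. As $\|\Pi X\|_*\le\|\Pi X^{1/2}\|\,\|X^{1/2}\|$, we obtain
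$$\|X-P_{\mathcal T}X\|_*\le2\sqrt{\operatorname{Tr}(\Pi X)\operatorname{Tr}X}+2\|\Pi'X\|_*\lesssim\sqrt{\varepsilon(\sigma+\varepsilon)n}.\tag{6.1}$$
In the last step, the term $\|\Pi'X\|_*\le4\sqrt{2q}$ is absorbed for large $n$.

*Approximate solutions solve the hidden system.* Fix a unit vector $\phi\in\mathbb R^q$ and let $g:=E_2^*\phi$. By Lemma B.1(c) and since $\dim\mathcal T=T(r)$, the restriction of $A_1$ to $\mathcal T$ is invertible, with an inverse of norm at most $2$. We can thus write
$$g=A_1^*w+g',\qquad g'\in\mathcal T^\perp,$$
where $w$ and $g'$ are images of $g$ under linear maps of norm $\mathcal O(1)$. These maps and $b_1$ are independent of $g$. Given them, $w$ and $g'$ are centered Gaussian with covariance at most $\mathcal O(\sigma^2/N)I$. It follows that $\|w\|\lesssim\sigma$ and $\langle w,b_1\rangle=o(1)$. A union bound over a $1/4$-net of the unit sphere of $\mathbb R^n$ gives $\|g'\|_{\rm op}\lesssim\sigma/\sqrt n$.

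By (6.1), all $\varepsilon$-solutions of norm at most $4$ simultaneously satisfy
$$|\langle g,X\rangle|\le|\langle w,b_1\rangle|+\varepsilon\|w\|+\|g'\|_{\rm op}\|X-P_{\mathcal T}X\|_*\lesssim\varepsilon+\sqrt{\sigma^3\varepsilon}.$$
We let $\phi$ range over a fixed finite $1/2$-net of the unit sphere of $\mathbb R^q$. This bounds $\|E_2X\|$ by the same quantity, with a constant independent of $q$. Since $\|A_2X-b_2\|\le\varepsilon$ and $e_{b,2}=o(1)$, we conclude that
$$\|Bu(X)-v\|\le c_1\big(\varepsilon+\sqrt{\sigma^3\varepsilon}\big)\tag{6.2}$$
for an absolute constant $c_1$.

*The reduction.* An algorithm with access to $B$ can draw the noise itself, answer each query to $A$ with one query to $B$, and output $u(X)$. Choose $k$ as the largest integer for which $1/(315k)$ exceeds the right-hand side of (6.2). If $c_0$ is small enough, the number of queries in (ii) is less than $k$. By Lemma 6.1, the success probability is then at most $0.03+o(1)$. ■

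### 6.2 Linear programs

The square root in (6.1) comes from the off-diagonal blocks. The orthant has no such directions.

**Theorem 6.2** *Let $\mathcal K=\mathbb R^N_+$, and keep Assumption 2. There is a constant $c_0>0$ with the following property. Let $0<\varepsilon\le c_0$ and $0<\sigma\le c_0/\sqrt{\ln(1/\varepsilon)}$. For every sufficiently large even $N$ and for $m=N/2$, there is a distribution on mean instances for which conclusions (i) and (ii) of Theorem 6.1 hold, with $c_0/\varepsilon$ queries in (ii).*

**Proof**
We keep the conventions of the previous proof. Let $N=2r+2q$, and write $x=(x_1,x_2,x_3)$ with blocks of sizes $r,r,2q$. Define $u(x)$ from $x_3$ as before, and let $x_3^*:=\sqrt2(u_+^*,u_-^*)$. Let $a\in\mathbb R^r$ have all its entries equal to $1/\sqrt N$. The mean instance minimizes $\langle a,x_2\rangle$ subject to $x_1=a$ and $Bu(x)=v$.

Write $A_1=[I+F_1,\ F_2,\ F_3]$ and $C=(C_1,C_2,C_3)$. Define
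$$\hat x:=(I+F_1)^{-1}(b_1-F_3x_3^*),\qquad\hat y:=(I+F_1^T)^{-1}C_1,\qquad\hat s:=C_2-F_2^T\hat y.$$
Replace the noise by its projection onto the convex set $\Omega$, which changes nothing with probability tending to one. Then $\hat x$ and $\hat s$ are $\mathcal O(1)$-Lipschitz functions of the noise, and they lie within $\mathcal O(\sigma)$ of $a$. By permutation symmetry, each of their coordinates has mean $(1+\mathcal O(\sigma))/\sqrt N$.

By Gaussian concentration, applied to each coordinate, the vectors $(a/2-\hat x)_+$ and $(a/2-\hat s)_+$ have expected norm $\mathcal O(e^{-c/\sigma^2})$. These norms concentrate as well. By the assumption on $\sigma$, they are at most $\varepsilon^2$. Since $\hat y$ is independent of $F_3$, the complementary triple
$$x^0:=(\hat x_+,0,x_3^*),\qquad y^0:=(\hat y,0),\qquad s^0:=(0,\hat s_+,0)$$
has residual $\mathcal O(\varepsilon^2)+o(1)$. Its norm is at most $1$. This proves (i).

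Let $x$ belong to an $\varepsilon$-solution of norm at most $4$. By (2.2), we have $\langle x_2,\hat s_+\rangle\le6\varepsilon$. Decompose $g=E_2^*\phi$ as $A_1^*w+g'$ with $g_1'=0$. As before, $w$ and $g'$ are conditionally centered Gaussian with covariance at most $\mathcal O(\sigma^2/N)I$. Hence $\langle w,A_1x\rangle=\mathcal O(\varepsilon)$ and $g_3'=o(1)$. With absolute values taken coordinatewise, we also have $\|(|g_2'|-a/2)_+\|\le\varepsilon^2$. As $x_2\ge0$, we get
$$|\langle g_2',x_2\rangle|\le\langle\hat s_+,x_2\rangle+2\varepsilon^2\|x_2\|\lesssim\varepsilon.$$
Thus (6.2) holds with right-hand side $c_1\varepsilon$, and the same reduction proves (ii). ■

## A Queries to a Gaussian linear system

**Proof of Lemma 6.1**
Let $p$ be a large multiple of $k$, and let $q:=p+p/k$. Let $G$ be a $p\times q$ matrix with independent $\mathcal N(0,1/p)$ entries, and let $u_0\in\mathbb R^p$ be a fixed unit vector. As $p\to\infty$, we have $\|G\|\le3$ with probability tending to one. The least-norm solution of $Gx=u_0$ has squared norm $u_0^T(GG^T)^{-1}u_0$. This variable is distributed as $p/\chi^2_{q-p+1}$, so it tends to $k$ in probability.

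We take $B:=G/3$ and $v:=u_0/(15\sqrt k)$, both padded with zero rows. In the unlikely case $\|G\|>3$, we replace $B$ by $0$. The least-norm solution of $Bu=v$ has norm tending to $1/5$. It remains to show that the output $x$ of an algorithm with fewer than $k$ queries to $G$ satisfies
$$\|Gx-u_0\|\ge\frac1{21\sqrt k}\tag{A.1}$$
with probability tending to one, uniformly over algorithms.

We may assume that the algorithm successively sees $G^Tu_0,Gv_1,G^Tu_1,\dots,G^Tu_{k-1},Gv_k$, where each of the families $(u_j)$ and $(v_i)$ is orthonormal. Thanks to the additional last product, we may also assume that $x=\sum_i\alpha_iv_i$.

Let $h_i$ be the component of $Gv_i$ orthogonal to $u_0,\dots,u_{i-1}$. Let $g_j$ be the component of $G^Tu_j$ orthogonal to $v_1,\dots,v_j$. Given the past, the compression of $G$ to the unexplored subspaces still has independent $\mathcal N(0,1/p)$ entries. So each $h_i$ and each $g_j$ is conditionally an isotropic Gaussian vector on a subspace of codimension at most $k$. The Gram matrices of the two families therefore tend to $I$ and to $(1+1/k)I$. We may assume that the first is within $1/(18k)$ of $I$ in operator norm, and that the second is at most $(1+2/k)I$.

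With $\beta_j:=\langle g_j,x\rangle$, the residual is exactly
$$\xi:=Gx-u_0=\sum_i\alpha_ih_i+\sum_j\beta_ju_j-u_0.$$
Let $a_i:=(\sum_{l\ge i}\alpha_l^2)^{1/2}$ and $b_j:=(\sum_{l\ge j}\beta_l^2)^{1/2}$. For $l\ge j$, the vector $g_l$ is orthogonal to $v_1,\dots,v_j$. Thus
$$b_j^2\le(1+2/k)\,a_{j+1}^2.\tag{A.2}$$
For $i\ge1$, take the inner product of $\xi$ with $\sum_{l\ge i}\alpha_lh_l$, which is orthogonal to $u_0,\dots,u_{i-1}$. Using $b_i\le2a_1$, we get
$$a_i\le\frac{a_1}{18k}+\Big(1+\frac1{18k}\Big)(b_i+\|\xi\|)\le b_i+t,\qquad t:=2\|\xi\|+\frac{a_1}{6k}.\tag{A.3}$$
Hence $a_i\le(1+1/k)a_{i+1}+t$. As $a_{k+1}=0$, this gives $a_1\le3kt$. Consequently $t\le4\|\xi\|$ and $a_1\le12k\|\xi\|$. By (A.2) and (A.3),
$$\beta_0^2=b_0^2-b_1^2\le(1+2/k)a_1^2-(a_1^2-2a_1t)\le384\,k\|\xi\|^2.$$
Finally, $\langle\xi,u_0\rangle=\beta_0-1$. So $1\le\|\xi\|+20\sqrt k\,\|\xi\|$, which implies (A.1). ■

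## B A semidefinite program with a stable face

We use the notation $L,\bar X,\bar C$ of Subsection 6.1 within the space $\mathcal S_{2r}$. As there, $n=2r+2q$ tends to infinity with $q$ fixed.

**Lemma B.1** *There is an absolute constant $\sigma_1>0$ with the following property. Let $\sigma,\sigma'\le\sigma_1$. Let $\tilde E:\mathcal S_{2r}\to\mathcal S_r$, $e\in\mathcal S_{2r}$ and $e'\in\mathcal S_r$ have independent centered Gaussian coordinates, of variances $\sigma^2/N$, $\sigma^2/N$ and $\sigma'^2/N$ respectively. Put $\tilde A:=L+\tilde E$. With probability tending to one, there is a complementary triple $(X,y,S)$ with*
$$\tilde AX=L\bar X+e',\qquad\tilde A^*y+S=\bar C+e,\tag{B.1}$$
*such that:*

*(a) $\|X\|\le1$, $\|y\|+\|S-\bar C\|\lesssim\sigma$, and $(y,S)$ is a function of $(\tilde E,e)$ alone;*

*(b) $S$ has rank $r$, and its nonzero eigenvalues are at least $1/(2\sqrt n)$;*

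*(c) $\|\tilde AH\|\ge\|H\|/2$ for all $H\in\mathcal S_{2r}$ with $SH=0$.*

**Proof**
We first choose a small absolute constant $\rho\le1/4$, and then $\sigma_1$ much smaller than $\rho$. The implicit constants below depend on neither.

*Linearization.* Let $\bar Z:=\bar X-\bar C$ and $\mathcal U:=\{D:\|D\|_{\rm op}\le\rho/\sqrt n\}$. For $Z\in\bar Z+\mathcal U$, the matrix $Z_+$ and the projector $Q$ onto its range are given by
$$Z_+=\frac1{2\pi i}\oint w(w-Z)^{-1}dw,\qquad Q=\frac1{2\pi i}\oint(w-Z)^{-1}dw.$$
The contour is the circle of radius $1/(2\sqrt n)$ around $1/\sqrt n$. On it, the resolvent has norm $\mathcal O(\sqrt n)$, and it differs from that of $\bar Z$ by $\mathcal O(\rho\sqrt n)$. Therefore,
$$\|Z_--\bar C\|_{\rm op}\lesssim\rho/\sqrt n,\qquad\|Q-\sqrt n\,\bar X\|_{\rm op}\lesssim\rho.\tag{B.2}$$
For the same reason, the derivative of $Z\mapsto Z_+$ differs by $\mathcal O(\rho)$ from its value $\bar\Theta$ at $\bar Z$. The map $\bar\Theta$ multiplies the first diagonal block by $1$, the off-diagonal blocks by $1/2$, and the second diagonal block by $0$. The remainder
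$$\mathcal R(D):=(\bar Z+D)_+-\bar X-\bar\Theta D$$
is thus $\mathcal O(\rho)$-Lipschitz on $\mathcal U$. We extend it to $\mathcal S_{2r}$ by first projecting $D$ onto $\mathcal U$.

*A fixed point.* Put $X:=\bar X+\bar\Theta D+\mathcal R(D)$ and $S:=X-\bar Z-D$. System (B.1) becomes
$$L^*y+(\bar\Theta-I)D=e-\tilde E^*y-\mathcal R(D),\qquad LD=e'-\tilde EX-L\mathcal R(D).$$
The left-hand sides define an invertible linear map of $(D,y)$, whose inverse has norm at most $2$.

Replace $\tilde E,e,e'$ by their Euclidean projections onto the convex sets $\|\tilde E\|\le3\sigma$, $\|e\|\le2\sigma$ and $\|e'\|\le2\sigma'$. With probability tending to one, this changes nothing. The right-hand sides are now $\mathcal O(\rho+\sigma_1)$-Lipschitz in $(D,y)$. By the contraction principle, the system has a unique solution. It satisfies $\|(D,y)\|\lesssim\sigma+\|e'\|$, and it is an $\mathcal O(1)$-Lipschitz function of the noise.

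*The fixed point lies in $\mathcal U$.* The law of $D$ is invariant under conjugation by block-diagonal orthogonal matrices. So $\mathbb ED$ is block diagonal with scalar blocks, and
$$\|\mathbb ED\|_{\rm op}\le\|\mathbb ED\|/\sqrt r\lesssim\sigma_1/\sqrt n.$$
For a fixed unit vector $x$, Gaussian concentration gives
$$\Pr\big(|x^T(D-\mathbb ED)x|>t\big)\le2e^{-cNt^2/\sigma_1^2}.$$
A union bound over a $1/4$-net with at most $9^n$ points shows that $\|D-\mathbb ED\|_{\rm op}\lesssim\sigma_1/\sqrt n$ with probability tending to one. Hence $D\in\mathcal U$, and so $X=(\bar Z+D)_+$ and $S=(\bar Z+D)_-$.

This proves complementarity, the bound $\|X\|\le1$, and (b). If $SH=0$, then $H=QHQ$. By (B.2), we get $\|\tilde AH\|\ge(1-\mathcal O(\rho)-3\sigma)\|H\|$, which proves (c).

*The dual solution does not depend on $e'$.* Carry out the same construction with $e'=0$, and call the resulting dual pair $(y',S')$. It depends only on $(\tilde E,e)$, and $\|y'\|+\|S'-\bar C\|\lesssim\sigma$.

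Both $S$ and $S'$ have rank $r$ and satisfy the first bound of (B.2). Their first diagonal blocks are therefore given by the formula $S_{11}=S_{12}S_{22}^{-1}S_{21}$. On the convex set defined by that bound, the right-hand side of this formula is $\mathcal O(\rho)$-Lipschitz. Since $S-S'=-\tilde A^*(y-y')$, we obtain
$$(1-3\sigma)\|y-y'\|\le\|L(S-S')\|\lesssim\rho\|S-S'\|\lesssim\rho\|y-y'\|.$$
For small $\rho$, this forces $y=y'$ and $S=S'$, which proves (a). ■
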